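\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{note}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[2]{\Vert #1\Vert_{L^{#2}}}
\newcommand{\err}{\tilde{\theta}}
\newcommand{\CR}{\sigma_{\mathrm{CR}}}

\title{A Short Proof of the Asymptotic Efficiency of Projection-Free Recursive Least Squares for ARX Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Liu, Ke and Zhao: for autoregressive systems with exogenous inputs (ARX systems), the recursive least-squares (RLS) algorithm needs no projection to be asymptotically efficient.
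The original proof controls the unbounded estimates through tail probabilities, which it obtains by combinatorial counting.
We instead write the estimation error as the solution of a linear fixed-point equation and substitute the equation into itself twice.
H\"older's inequality then places the error within $O(1/k)$ of a normalized martingale whose covariance is exactly the Cram\'er--Rao lower bound (CRLB).
The moment requirements also drop, from order eight to order four for asymptotic normality, and from order twenty to order sixteen for attaining the CRLB.
One further inequality lowers sixteen to twelve.
\end{abstract}

\section{Introduction}

The RLS algorithm is the standard online estimator for ARX systems, and its accuracy is measured against the CRLB \cite{ljung}.
Asymptotic efficiency can be asked of it in two senses:

i) \emph{In distribution}: the error after $k$ samples, multiplied by $\sqrt{k}$, has a Gaussian limit whose covariance is the limit of $k$ times the CRLB.

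ii) \emph{In covariance}: the second-moment matrix of the error differs from the CRLB by $o(1/k)$.

The first property belongs to the classical martingale theory of stochastic regression \cite{laiwei}.
The second is more delicate, because rare samples with little excitation may produce very large errors.
Liu, Ke and Zhao \cite[Theorem 3.3]{lkz} established both for quasi-stationary signals without projecting the estimates onto a compact set, and their result has since been applied to identification over one-bit channels \cite{onebit}.
Their proof, the only one we know for this setting, has four stages.
It counts index patterns in high moments of sample covariances, derives a tail bound for the inverse Gram matrix, splits the error twice along the exceptional event, and passes from a limit law, obtained by finitely dependent approximation, to convergence of moments.

Related problems have been treated under other hypotheses.
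Moments of unregularized least-squares estimates are studied in \cite{bp,chaning}, the latter through moment bounds for the inverse information matrix.
Closest to our method are two recent papers that split the error into a martingale term and a remainder.
Zhou and Tu \cite{zhoutu} do so for vector autoregressions under sub-Gaussian and small-ball conditions.
Li, Shao, Zhang and Zhao \cite{lszz} do so for binary observations with bounded regressors, and estimate the remainder separately on and off an exceptional event.

Here the remainder is estimated directly, by an exact finite expansion of the inverse Gram matrix about a deterministic matrix.
Such expansions are old, going back at least to Nagar \cite{nagar}.
Our observation is that after three terms the rest is controlled by the trivial inequality $P_k\le P_0$ for the RLS gain matrix.
No tail bound, exceptional event or uniform integrability is then needed to control the error.
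When the driving noise has bounded moments of order $4\gamma$, this gives three results, which contain the three findings of \cite{lkz}:

i) For every integer $\gamma\ge1$, the RLS algorithm is asymptotically efficient in distribution (\cite{lkz} requires $\gamma\ge2$).

ii) For $\gamma\ge4$, it is asymptotically efficient in covariance, with error $O(k^{-3/2})$ (\cite{lkz} requires $\gamma\ge5$ and obtains $o(1/k)$).

iii) For every integer $\gamma\ge1$, the error is within $O(1/k)$ in $L^{\gamma/2}$ of a normalized martingale, so its moment of order $\gamma/2$ is $O(k^{-\gamma/4})$.

Section \ref{sec:problem} states the model and the assumptions, Section \ref{sec:main} proves the results, and Section \ref{sec:conclusion} concludes.
The two classical martingale facts that we use are proved in Appendix \ref{sec:tools}.

Throughout, $\Vert\cdot\Vert$ is the Euclidean norm of a vector or the spectral norm of a matrix, $I_{\{\cdot\}}$ is an indicator, and $\xrightarrow{d}$ is convergence in distribution.
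For $p>0$ we write $\nrm{X}{p}\triangleq(\E\Vert X\Vert^p)^{1/p}$.
This quantity is nondecreasing in $p$, and H\"older's inequality reads $\nrm{XY}{r}\le\nrm{X}{p}\nrm{Y}{q}$ for $1/r=1/p+1/q$.
The triangle inequality holds for $p\ge1$, and up to a constant factor for $p<1$.

\section{Problem Formulation}\label{sec:problem}

In regression form, the ARX system is
\begin{align}\label{model}
y_k=\phi_k^T\theta+d_k,\qquad \phi_k\triangleq[-y_{k-1},\ldots,-y_{k-m},u_{k-1},\ldots,u_{k-n}]^T,
\end{align}
for $k\ge1$, with input $u_k$, output $y_k$, noise $d_k$ and unknown parameter $\theta\in\mathbb{R}^{m+n}$.
All sequences vanish at negative times, and $y_0=0$.

From a fixed $\hat\theta_0$ and a fixed positive definite $P_0$, the RLS algorithm computes\footnote{The update of $P_k$ is misprinted in \cite[(4)]{lkz}. We use the standard one, which is the one analyzed there; see \cite[(18)]{lkz}.}
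\[
P_k=P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^TP_{k-1}}{1+\phi_k^TP_{k-1}\phi_k},\qquad
\hat\theta_k=\hat\theta_{k-1}+P_k\phi_k\bigl(y_k-\phi_k^T\hat\theta_{k-1}\bigr).
\]
Put
\[
\err_k\triangleq\hat\theta_k-\theta,\qquad
G_k\triangleq\sum_{l=1}^k\phi_l\phi_l^T,\qquad
H_k\triangleq\E[G_k],\qquad
S_k\triangleq\sum_{l=1}^k\phi_ld_l.
\]
The matrix inversion lemma gives $P_k^{-1}=P_{k-1}^{-1}+\phi_k\phi_k^T$, and then \eqref{model} gives $P_k^{-1}\err_k=P_{k-1}^{-1}\err_{k-1}+\phi_kd_k$. Hence
\begin{align}\label{normal}
P_k^{-1}=P_0^{-1}+G_k,\qquad P_k^{-1}\err_k=P_0^{-1}\err_0+S_k.
\end{align}

We work in the setting of \cite{lkz}, which follows \cite{ljung}.

\begin{defn}
The signals $\{y_k\}$ and $\{u_k\}$ are jointly quasi-stationary if their second moments are bounded and, for each integer $\tau$, the Ces\`aro means of $\E[y_ky_{k-\tau}]$, $\E[u_ku_{k-\tau}]$ and $\E[y_ku_{k-\tau}]$ converge.
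\end{defn}

\begin{assum}\label{ass:signal}
Let $\gamma$ be a positive integer. There are a bounded deterministic sequence $\{r_k\}_{k\ge0}$, independent centered random variables $\{e_k\}_{k\ge0}$ with variance $\delta_e^2$ and $\sup_k\E[e_k^{4\gamma}]<\infty$, and deterministic coefficients $f_i^{(j)}(k)$ such that
\begin{align*}
y_k&=\sum_{i\ge1}f_i^{(1)}(k)r_{k-i}+\sum_{i\ge0}f_i^{(2)}(k)e_{k-i},\\
u_k&=\sum_{i\ge0}f_i^{(3)}(k)r_{k-i}+\sum_{i\ge0}f_i^{(4)}(k)e_{k-i}.
\end{align*}
Moreover:

i) (Uniform stability) $\sum_{i\ge1}\sup_{j,k}|f_i^{(j)}(k)|<\infty$;

ii) (Quasi-stationarity) $\{y_k\}$ and $\{u_k\}$ are jointly quasi-stationary;

iii) (Persistent excitation) $R\triangleq\lim_{k\to\infty}H_k/k$ is positive definite.
\end{assum}

\begin{assum}\label{ass:noise}
Each $d_k$ has law $\mathcal N(0,\delta_d^2)$ and is independent of the past data $\mathcal F_{k-1}\triangleq\sigma(u_j,y_j:j\le k-1)$.
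\end{assum}

By persistent excitation, $H_k$ is invertible for large $k$, and we consider only such $k$. The CRLB is $\CR(k)\triangleq\delta_d^2H_k^{-1}$. Since $kH_k^{-1}\to R^{-1}$,
\begin{align}\label{Hinv}
\Vert H_k^{-1}\Vert=O(1/k),\qquad k\,\CR(k)\to\delta_d^2R^{-1}.
\end{align}

\begin{note}
The matrix $R$ is written $\bar{\E}[\phi_k\phi_k^T]$ in \cite{lkz}. That paper also assumes stability of the autoregressive polynomial, which we do not need.

Independence of $d_k$ from the past data is the usual convention for ARX models, and it allows feedback.
It is left implicit in \cite{lkz}, where expectations of products of regressors and noises are factored (see the proof of Theorem 3.2 there).
It cannot simply be omitted.
If $m=n=1$, $\theta=0$ and $u_k=e_k=d_{k+1}$ with independent Gaussian $d_k$, then all other conditions hold, but $y_k=u_{k-1}$ and $\hat\theta_k\to[0,1]^T\ne\theta$.
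\end{note}

The filters enter the proof only through the following representation.

\begin{pro}\label{pro:rep}
Set $\varepsilon_{l,0}\triangleq1$ and $\varepsilon_{l,i}\triangleq e_{l-i}$ for $i\ge1$. Under Assumption \ref{ass:signal}, there are deterministic vectors $c_i(l)$ and numbers $g_i$ with
\[
\phi_l=\sum_{i\ge0}c_i(l)\varepsilon_{l,i},\qquad \sup_l\Vert c_i(l)\Vert\le g_i,\qquad\sum_{i\ge0}g_i<\infty.
\]
In particular, $\sup_l\nrm{\phi_l}{4\gamma}<\infty$.
\end{pro}

\begin{proof}
The vector $c_0(l)=\E[\phi_l]$ is bounded by quasi-stationarity.
For $i\ge1$, each nonzero entry of $c_i(l)$ is $-f^{(2)}_{i-s}(l-s)$ or $f^{(4)}_{i-s}(l-s)$ with $1\le s\le\max(m,n)$.
Uniform stability covers the positive lags.
The lag-zero coefficients are bounded because $\delta_e^2f_0^{(2)}(k)^2\le\E[y_k^2]$ and $\delta_e^2f_0^{(4)}(k)^2\le\E[u_k^2]$; if $\delta_e=0$, they may be taken to be zero.
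The moment bound follows from the triangle inequality.
\end{proof}

\section{Main results}\label{sec:main}

The proof has three steps:

i) Both $S_k$ and $G_k-H_k$ are of size $\sqrt k$.

ii) A fixed-point equation then shows that $\err_k-H_k^{-1}S_k$ is of size $1/k$.

iii) Both kinds of efficiency pass from $H_k^{-1}S_k$ to $\err_k$.

\subsection{Moment bounds for the sums associated with regression vectors}

Bounds of the following kind are obtained in \cite{lkz} by counting.
We use instead the familiar fact that a sample covariance of a linear process is a weighted sum of martingales, one for each pair of lags (cf.\ \cite{ps}).

\begin{thm}\label{thm:moments}
Under Assumptions \ref{ass:signal}--\ref{ass:noise},
\[
\nrm{S_k}{4\gamma}=O(\sqrt k),\qquad \nrm{G_k-H_k}{2\gamma}=O(\sqrt k).
\]
\end{thm}

\begin{proof}
The vectors $\phi_ld_l$ are martingale differences for $\{\mathcal F_l\}$, and $\nrm{\phi_ld_l}{4\gamma}=\nrm{\phi_l}{4\gamma}\nrm{d_l}{4\gamma}$ is bounded. Lemma \ref{lem:moment} gives the first estimate.

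For the second, Proposition \ref{pro:rep} gives
\[
G_k-H_k=\sum_{i,j\ge0}\ \sum_{l=1}^kc_i(l)c_j(l)^T\bigl(\varepsilon_{l,i}\varepsilon_{l,j}-\E[\varepsilon_{l,i}\varepsilon_{l,j}]\bigr).
\]
Fix $i$ and $j$, say with $i\le j$. The last factor vanishes if $i=j=0$, and otherwise equals
\[
e_{l-j}\quad(0=i<j),\qquad e_{l-i}^2-\E[e_{l-i}^2]\quad(0<i=j),\qquad e_{l-i}e_{l-j}\quad(0<i<j).
\]
In each case it is a martingale difference in $l$ for the filtration $\sigma(e_t:t\le l-s)$, where $s$ is the least positive element of $\{i,j\}$.
It is bounded in $L^{2\gamma}$ uniformly in $i,j,l$.
By Lemma \ref{lem:moment}, the inner sum has $L^{2\gamma}$ norm at most $Cg_ig_j\sqrt k$, with $C$ independent of $i,j,k$.
Summing over $i$ and $j$ completes the proof.
\end{proof}

\subsection{$L^{\gamma/2}$ linearization of the RLS estimation error}

The next theorem is the core of the paper.

\begin{thm}\label{thm:linear}
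Under Assumptions \ref{ass:signal}--\ref{ass:noise},
\begin{align}\label{linear}
\err_k=H_k^{-1}S_k+\rho_k,\qquad\nrm{\rho_k}{\gamma/2}=O(1/k).
\end{align}
In particular, $\E\Vert\err_k\Vert^{\gamma/2}=O(k^{-\gamma/4})$.
\end{thm}

\begin{proof}
Define
\[
\eta_k\triangleq H_k^{-1}(P_0^{-1}\err_0+S_k),\qquad \Delta_k\triangleq H_k^{-1}(H_k-G_k-P_0^{-1}).
\]
By \eqref{normal}, $\err_k=\eta_k+\Delta_k\err_k$. Substituting this equation into itself twice gives
\begin{align}\label{key}
\err_k=\eta_k+\Delta_k\eta_k+\Delta_k^2\eta_k+\Delta_k^3\err_k.
\end{align}
Also by \eqref{normal}, $0<P_k\le P_0$, so $\Vert\err_k\Vert\le\Vert P_0\Vert\,\Vert P_0^{-1}\err_0+S_k\Vert$.
Theorem \ref{thm:moments} and \eqref{Hinv} therefore give
\begin{align}\label{sizes}
\nrm{\Delta_k}{2\gamma}=O(k^{-1/2}),\quad\nrm{\eta_k}{4\gamma}=O(k^{-1/2}),\quad\nrm{\err_k}{4\gamma}=O(k^{1/2}).
\end{align}
Each of the last three terms of \eqref{key} is a product of at most four factors in $L^{2\gamma}$.
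By H\"older's inequality, their $L^{\gamma/2}$ norms are $O(k^{-1})$, $O(k^{-3/2})$ and $O(k^{-3/2}k^{1/2})$, respectively.
Finally, $\eta_k-H_k^{-1}S_k=H_k^{-1}P_0^{-1}\err_0=O(1/k)$.
This proves \eqref{linear}, and the last assertion follows from $\nrm{H_k^{-1}S_k}{\gamma/2}=O(k^{-1/2})$.
\end{proof}

\begin{note}
The growing bound on $\err_k$ in \eqref{sizes} is also the starting point in \cite[(23)]{lkz}, where it is improved by means of tail probabilities.
In \eqref{key} the factor $\Delta_k^3$ does that work.
The identity holds on every sample path, whether or not $\Delta_k$ is small.
\end{note}

\subsection{Asymptotic efficiency of the RLS algorithm}

We can now prove a statement that contains \cite[Theorem 3.3]{lkz}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:signal}--\ref{ass:noise} hold.

i) For every $\gamma\ge1$,
\[
\sqrt k\,\err_k\xrightarrow{d}\mathcal N(0,\delta_d^2R^{-1}),\qquad\text{where}\quad\delta_d^2R^{-1}=\lim_{k\to\infty}k\,\CR(k).
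\]

ii) If $\gamma\ge4$, then $\E[\err_k\err_k^T]=\CR(k)+O(k^{-3/2})$. In particular,
\[
\lim_{k\to\infty}k\bigl(\E[\err_k\err_k^T]-\CR(k)\bigr)=0.
\]
\end{thm}

\begin{proof}
i) By Theorem \ref{thm:moments}, $G_k/k\to R$ in probability, so $S_k/\sqrt k\xrightarrow{d}\mathcal N(0,\delta_d^2R)$ by Lemma \ref{lem:clt}.
By \eqref{linear},
\[
\sqrt k\,\err_k=(kH_k^{-1})\,S_k/\sqrt k+\sqrt k\,\rho_k,
\]
where $kH_k^{-1}\to R^{-1}$ and $\sqrt k\,\rho_k\to0$ in probability.
Slutsky's lemma and \eqref{Hinv} give the claim.

ii) Martingale differences are orthogonal, so $\E[S_kS_k^T]=\sum_{l=1}^k\E[d_l^2\phi_l\phi_l^T]=\delta_d^2H_k$.
Thus the second-moment matrix of $H_k^{-1}S_k$ is exactly $\CR(k)$.
Since $\gamma/2\ge2$, \eqref{linear} and the Cauchy--Schwarz inequality give
\begin{align}\label{cov}
\bigl\Vert\E[\err_k\err_k^T]-\CR(k)\bigr\Vert\le2\nrm{H_k^{-1}S_k}{2}\nrm{\rho_k}{2}+\nrm{\rho_k}{2}^2,
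\end{align}
and the right-hand side is $O(k^{-3/2})$.
\end{proof}

\begin{note}
For $\gamma\ge4$ the bias is $\E[\err_k]=\E[\rho_k]=O(1/k)$. Part ii) therefore also holds for the centered covariance matrix of $\hat\theta_k$.
\end{note}

\begin{note}\label{rem:twelve}
One case distinction extends the limit in part ii) to $\gamma=3$.
If $\Vert\Delta_k\Vert\le1/2$, the equation $\err_k=\eta_k+\Delta_k\err_k$ gives $\Vert\err_k\Vert\le2\Vert\eta_k\Vert$. Otherwise $1\le3\Vert\Delta_k\Vert^{3/2}$. In both cases,
\[
\Vert\err_k-\eta_k\Vert\le\Vert\Delta_k\Vert\Vert\err_k\Vert\le2\Vert\Delta_k\Vert\Vert\eta_k\Vert+3\Vert\Delta_k\Vert^{5/2}\Vert\err_k\Vert.
\]
As $\frac52\cdot\frac16+\frac1{12}=\frac12$, H\"older's inequality and \eqref{sizes} give $\nrm{\rho_k}{2}=O(k^{-3/4})$.
The right-hand side of \eqref{cov} is then $O(k^{-5/4})=o(1/k)$.
\end{note}

\section{Conclusion}\label{sec:conclusion}

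The identity \eqref{key} reduces the asymptotic efficiency of the projection-free RLS algorithm to two elementary facts about martingales.
It yields the moment rate, the limit law and the covariance from a single estimate, and the covariance statement no longer depends on the limit law.

Two questions are left aside.
One is the least moment order that ensures efficiency in covariance; we do not claim that the order twelve in Remark \ref{rem:twelve} is optimal.
The other is whether the argument extends to excitation that grows at different rates in different directions.

\appendix

\section{Useful tools}\label{sec:tools}

Both lemmas are classical, and we prove them to keep the paper self-contained.
The first is a special case of the inequality of Dharmadhikari, Fabian and Jogdeo \cite{dfj}.
The second is a special case of the martingale central limit theorem, and its proof uses the usual stopping argument \cite[Chapter 3]{hh}.

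\begin{lem}\label{lem:moment}
Let $p\ge2$ be an even integer, and let $X_1,\ldots,X_k$ be scalar, vector or matrix martingale differences with $\nrm{X_l}{p}\le B$. Then $\nrm{X_1+\cdots+X_k}{p}\le CB\sqrt k$, where $C$ depends only on $p$ and the dimensions.
\end{lem}

\begin{proof}
Working entrywise and rescaling, assume that the $X_l$ are scalar and $B=1$.
Put $M_l\triangleq X_1+\cdots+X_l$ and $\mu\triangleq\max(1,\nrm{M_1}{p},\ldots,\nrm{M_k}{p})$.
The binomial theorem gives
\[
(a+x)^p\le a^p+pa^{p-1}x+2^p(a^{p-2}x^2+x^p).
\]
Take $a=M_{l-1}$ and $x=X_l$. The linear term has mean zero, so H\"older's inequality yields $\E[M_l^p]\le\E[M_{l-1}^p]+2^{p+1}\mu^{p-2}$.
Summing gives $\mu^p\le2^{p+1}k\mu^{p-2}$, that is, $\mu^2\le2^{p+1}k$.
\end{proof}

\begin{lem}\label{lem:clt}
Under Assumption \ref{ass:noise}, if $G_k/k$ converges in probability to a deterministic matrix $R$, then $S_k/\sqrt k\xrightarrow{d}\mathcal N(0,\delta_d^2R)$.
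\end{lem}

\begin{proof}
Fix a vector $v$, put $s\triangleq v^TRv$, and for each $k$ define
\[
z_l\triangleq\frac{v^T\phi_l}{\sqrt k}\,I_{\{v^TG_lv\le(s+1)k\}},\qquad Z_k\triangleq\sum_{l=1}^kz_ld_l,\qquad Q_k\triangleq\sum_{l=1}^kz_l^2\le s+1.
\]
With probability tending to one, all $k$ indicators equal $1$. Hence $Z_k-v^TS_k/\sqrt k\to0$ and $Q_k\to s$ in probability.

Since $z_l$ is $\mathcal F_{l-1}$-measurable, $\E[\exp(\mathrm{i}z_ld_l+\delta_d^2z_l^2/2)\mid\mathcal F_{l-1}]=1$.
Successive conditioning gives $\E[\exp(\mathrm{i}Z_k+\delta_d^2Q_k/2)]=1$. By bounded convergence,
\[
\bigl|\exp(\delta_d^2s/2)\,\E[\exp(\mathrm{i}Z_k)]-1\bigr|\le\E\bigl|\exp(\delta_d^2s/2)-\exp(\delta_d^2Q_k/2)\bigr|\to0.
\]
Thus $\E[\exp(\mathrm{i}v^TS_k/\sqrt k)]\to\exp(-\delta_d^2v^TRv/2)$ for every $v$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ljung}
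L.~Ljung, \emph{System Identification: Theory for the User}. Prentice-Hall, 1987.

\bibitem{laiwei}
T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, pp.~154--166, 1982.

\bibitem{lkz}
X.~Liu, J.~Ke, and Y.~Zhao, ``Asymptotic efficiency analysis of the recursive least-squares algorithm for ARX systems without projection,'' arXiv:2505.19124, 2025.

\bibitem{onebit}
X.~Liu, J.~Ke, M.~Shao, and Y.~Zhao, ``Asymptotically efficient recursive identification under one-bit communications achieving original CRLB,'' arXiv:2603.11964, 2026.

\bibitem{bp}
R.~J. Bhansali and F.~Papangelou, ``Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order,'' \emph{Ann. Statist.}, vol.~19, pp.~1155--1162, 1991.

\bibitem{chaning}
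N.~H. Chan and C.-K. Ing, ``Uniform moment bounds of Fisher's information with applications to time series,'' \emph{Ann. Statist.}, vol.~39, pp.~1526--1550, 2011.

\bibitem{zhoutu}
Y.~Zhou and S.~Tu, ``CLT-optimal parameter error bounds for linear system identification,'' arXiv:2604.21270, 2026.

\bibitem{lszz}
X.~Li, M.~Shao, J.-F. Zhang, and Y.~Zhao, ``Asymptotically efficient projection-free recursive identification with binary-valued observations,'' arXiv:2612.22214, 2026.

\bibitem{nagar}
A.~L. Nagar, ``The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations,'' \emph{Econometrica}, vol.~27, pp.~575--595, 1959.

\bibitem{ps}
P.~C.~B. Phillips and V.~Solo, ``Asymptotics for linear processes,'' \emph{Ann. Statist.}, vol.~20, pp.~971--1001, 1992.

\bibitem{dfj}
S.~W. Dharmadhikari, V.~Fabian, and K.~Jogdeo, ``Bounds on the moments of martingales,'' \emph{Ann. Math. Statist.}, vol.~39, pp.~1719--1723, 1968.

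\bibitem{hh}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\end{thebibliography}

\end{document}
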